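\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}

\title{Microscopic spectral correlations of the Dirac operator at finite
  temperature from the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Using the law of large numbers in place of a saddle-point analysis, we
  prove the universality result of Guhr and Wettig for the quenched chiral
  Gaussian Unitary Ensemble of square matrices shifted by an arbitrary real
  diagonal matrix. As long as the chiral condensate stays away from zero,
  the shift affects the limiting microscopic $k$-point functions only
  through the scale set by the condensate. The proof rests on an exact
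  representation of the correlation kernel as an average over a random
  condensate. A separate contour argument gives the sine-kernel
  correlations away from the origin, at points where the normalized density
  is bounded below. Both limits are uniform in the shift under these
  conditions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Chiral random matrix models describe those properties of the spectrum of
the QCD Dirac operator which are fixed by its symmetries~\cite{SV}. The
eigenvalues nearest to zero are of special interest. By the Banks--Casher
relation~\cite{BC}, their spacing is of order $1/(V\Xi)$, where $V$ is the
volume and $\Xi$ the chiral condensate. On this microscopic scale the
correlations of the chiral Gaussian Unitary Ensemble (chGUE) are
determinants of the Bessel kernel~\cite{VZ}.

Temperature is modeled by adding a deterministic diagonal matrix $Y$ to the
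random matrix~\cite{JV,WSW}. Guhr and Wettig~\cite{GW} found that, for
arbitrary $Y$ in the broken phase, all microscopic correlations are those
of the chGUE when measured in units of the $Y$-dependent condensate. They
also obtained the sine kernel in the bulk. For $Y$ proportional to the unit
matrix, the microscopic result was found independently by Jackson,
\c{S}ener, and Verbaarschot~\cite{JSV}. Both papers derive a double
integral for the kernel by supersymmetry, using an interchange of
integrations which they leave as a conjecture.

The double integral has since been established without
supersymmetry~\cite{DF,KT,FL,FGS}, and the main work now lies in its
large-$N$ limit. This limit was analyzed by Forrester and Liu~\cite{FL}
when all but finitely many entries of $Y$ are equal; a Riemann--Hilbert
analysis for equal entries is given in Ref.~\cite{KMW}. The closest work to
ours, and the simplest treatment of general $Y$ that we know, is that of
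Akemann and W\"urfel~\cite{AW}, who also include flavors and topology. They
obtain the kernel from the theory of polynomial ensembles and then follow
the saddle-point analysis of Ref.~\cite{GW}. On this route one has to
select one of $N$ critical points, deform a contour through it, control the
integrand along the whole contour, and deal with a pole of the integrand
which lies exactly at the saddle point. There is also a dynamical approach
to the smallest eigenvalue, which needs regularity assumptions on $Y$; see,
e.g., Ref.~\cite{CL}.

In the present paper we show that the microscopic limit requires none of
these steps. In suitable units, the condensate solves the first of the
equations
\begin{equation}
  \frac1N\sum_{n=1}^N\frac{1}{y_n^2+\Xi^2}=1\:,\qquad
  \frac1N\sum_{n=1}^N\frac{E_n}{y_n^2+\hat\Xi^2}=1\:.
\end{equation}
The second one, in which the $E_n$ are independent exponential variables of
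mean one, defines a random condensate $\hat\Xi$. We find that the kernel at
finite $N$ is exactly the average of an explicit function of $\hat\Xi$ and
$\frac1N\sum_nE_n$. Chebyshev's inequality then gives the Bessel kernel,
uniformly in $Y$. To our knowledge, this representation is new. We also
prove the bulk result of Ref.~\cite{GW}. There we do use a saddle point,
but one explicit hyperbola serves as the contour for every $Y$.

In Sec.~\ref{sec:form} we state the results and derive the joint
probability density, and in Sec.~\ref{sec:kernel} we obtain the kernel. The
finite-$N$ formulas of these two sections are known; their short proofs are
included to make the paper self-contained. The microscopic limit is proved
in Sec.~\ref{sec:micro}. The bulk is treated in Sec.~\ref{sec:bulk} and the
appendix, neither of which is needed for the microscopic limit.
Sec.~\ref{sec:disc} contains a discussion.

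\section{Formulation of the problem}
\label{sec:form}

We define the model and state the two results in Sec.~\ref{sec:model}. The
joint probability density is computed in Sec.~\ref{sec:jpdf}.

\subsection{Definition of the model and results}
\label{sec:model}

The massless Dirac operator is represented by
\begin{equation}
  A=\begin{bmatrix}0&W+Y\\ W^\dagger+Y&0\end{bmatrix}\:,
\end{equation}
where $Y={\rm diag}(y_1,\ldots,y_N)$ is real and $W$ is a complex
$N\times N$ matrix with density proportional to
$\exp(-N\Sigma^2\,{\rm tr}\,WW^\dagger)$. We set $\Sigma=1$, which amounts
to measuring $A$ and $Y$ in units of $1/\Sigma$ and the condensate in units
of $\Sigma$. We write $a_n=y_n^2$. The $a_n$ may depend on $N$ in any way.

The eigenvalues of $A$ are the $N$ singular values of $W+Y$ and their
negatives. It therefore suffices to consider positive arguments, and we let
$R_k(x_1,\ldots,x_k)$ be the $k$-point function of the singular values,
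i.e., $N!/(N-k)!$ times the density of $k$ of them taken in random order.

The condensate $\Xi$ is defined as in Refs.~\cite{WSW,GW}. The function
\begin{equation}
  \label{eq:G}
  G(r)=\frac1N\sum_{n=1}^N\frac1{a_n+r}\:,\qquad r>0\:,
\end{equation}
decreases strictly to zero. Let $b$ be the positive solution of $G(b)=1$,
with $b=0$ if there is none. Then $\Xi=\sqrt b$. Note that $b\le1$.

Fix an integer $k\ge1$ and numbers $\Lambda,\delta>0$. We shall prove the
following statements for $N\to\infty$.

\medskip\noindent
{\bf (i) Microscopic limit.} {\it Uniformly in all real diagonal $Y$ and in
$0<u_1,\ldots,u_k\le\Lambda$,
\begin{equation}
  \label{eq:main}
  \frac1{(2N)^k}R_k\Big(\frac{u_1}{2N},\ldots,\frac{u_k}{2N}\Big)
  -\det\Big[u_p\int_0^\Xi dz\,zJ_0(u_pz)J_0(u_qz)\Big]_{p,q=1}^k
  \longrightarrow0\:.
\end{equation}
In particular, uniformly in all $Y$ with $\Xi\ge\delta$ and in the same
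range of the $u_p$,
\begin{equation}
  \label{eq:bessel}
  \frac1{(2N\Xi)^k}R_k\Big(\frac{u_1}{2N\Xi},\ldots,\frac{u_k}{2N\Xi}\Big)
  \longrightarrow
  \det\Big[u_p\frac{u_pJ_1(u_p)J_0(u_q)-u_qJ_0(u_p)J_1(u_q)}
  {u_p^2-u_q^2}\Big]_{p,q=1}^k\:.
\end{equation}}

\noindent
{\bf (ii) Bulk.} {\it Suppose that $x\ge\delta$ and that the equation
\begin{equation}
  \label{eq:saddle}
  \zeta-x+\frac1N\sum_{n=1}^N\frac{\zeta}{\zeta^2-a_n}=0
\end{equation}
has a solution $\zeta=\alpha+i\eta$ with $\eta\ge\delta$. Put
$D=\pi/(2N\eta)$. Then, uniformly in such $x$ and $Y$ and in
$|u_1|,\ldots,|u_k|\le\Lambda$,
\begin{equation}
  \label{eq:sine}
  D^kR_k(x+Du_1,\ldots,x+Du_k)=
  \det\Big[\frac{\sin\pi(u_p-u_q)}{\pi(u_p-u_q)}\Big]_{p,q=1}^k
  +O(N^{-1/2})\:.
\end{equation}}

\noindent
Entries with $u_p=u_q$ are defined by continuity. For $k=1$,
Eq.~(\ref{eq:sine}) says that the spectral density is $2N\eta/\pi$ to
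leading order. The saddle point $\bar s$ of Ref.~\cite{GW} is $\zeta-x$.

\subsection{Joint probability density function}
\label{sec:jpdf}

The density is usually obtained from a group integral~\cite{BK,GW96,JSV96}.
We use the diffusion argument of Refs.~\cite{IZ,GW96} directly, applying it
to polynomials so that all operator series terminate.

Consider first a single entry. The density of $|\sqrt a+W_{11}|^2$ is
\begin{equation}
  \gamma(a,\lambda)=Ne^{-N(a+\lambda)}I_0(2N\sqrt{a\lambda})\:.
\end{equation}
On polynomials, averaging over a Gaussian shift with our normalization is
the operator $\exp(\nabla^2/4N)$. On functions of the squared modulus
$\lambda$ of one complex variable, $\nabla^2/4$ acts as
$L=\partial_\lambda\lambda\partial_\lambda$. Hence, for every polynomial
$f$,
\begin{equation}
  \label{eq:heat}
  \int_0^\infty d\lambda\,\gamma(a,\lambda)f(\lambda)=(e^{L/N}f)(a)\:.
\end{equation}
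Both sides are entire in $a$, so this also holds for negative $a$.

Now let $\lambda_1,\ldots,\lambda_N$ be the squared singular values of a
complex matrix, and let
$\Delta(\lambda)=\prod_{m<n}(\lambda_m-\lambda_n)$. The radial volume
element is the Wishart Jacobian,
${\rm const}\cdot\Delta^2\prod_nd\lambda_n$, and the singular values
$\sqrt{\lambda_n}$ have orthonormal gradients by first-order perturbation
theory. On a symmetric polynomial $f(\lambda)$, which is a polynomial in
the matrix entries and their conjugates, the matrix Laplacian therefore
acts as
\begin{equation}
  \frac14\nabla^2f
  =\frac1{\Delta^2}\sum_n\partial_n(\lambda_n\Delta^2\partial_nf)
  =\frac1\Delta\sum_nL_n(\Delta f)\:.
\end{equation}
The second equality uses $\sum_nL_n\Delta=0$, which holds because this
polynomial is antisymmetric and of lower degree than $\Delta$. We
exponentiate, evaluate at $Y$, and apply Eq.~(\ref{eq:heat}) in each
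variable. For the squared singular values of $W+Y$ this gives
\begin{equation}
  \Delta(a)\,\E f(\lambda)=\int_{\lambda_n>0}\Delta(\lambda)f(\lambda)
  \prod_n\gamma(a_n,\lambda_n)\,d\lambda_n\:.
\end{equation}
Finite signed measures with exponential tails are determined by their
moments. Symmetrizing the right-hand side, we conclude that for distinct
$a_n$ the joint density is
\begin{equation}
  \label{eq:jpdf}
  \frac1{N!}\,\frac{\Delta(\lambda)}{\Delta(a)}\,
  \det[\gamma(a_m,\lambda_n)]_{m,n=1}^N\:.
\end{equation}

\section{Correlation functions and interpolation}
\label{sec:kernel}

We now express the kernel through Lagrange interpolation at the points
$a_n$, as in Refs.~\cite{KT,FL}. For distinct $a_n$, let
\begin{equation}
  \ell_n(s)=\prod_{m\ne n}\frac{s-a_m}{a_n-a_m}\:,\qquad
  \phi_n=e^{-L/N}\ell_n\:.
\end{equation}
Since $L$ lowers the degree, $e^{-L/N}$ has determinant one on the
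polynomials of degree less than $N$. Thus
$\det[\phi_m(\lambda_n)]=\det[\ell_m(\lambda_n)]=\Delta(\lambda)/\Delta(a)$,
and the density (\ref{eq:jpdf}) equals
\begin{equation}
  \frac1{N!}\det[K(\lambda_m,\lambda_n)]_{m,n=1}^N\:,\qquad
  K(\lambda,\mu)=\sum_{n=1}^N\gamma(a_n,\lambda)\phi_n(\mu)\:.
\end{equation}
By Eq.~(\ref{eq:heat}), the two families are biorthogonal,
$\int d\lambda\,\gamma(a_m,\lambda)\phi_n(\lambda)=\ell_n(a_m)=\delta_{mn}$.
For such a kernel, the standard integration rule~\cite{Mehta,Bor} states
that integrating the $j\times j$ determinant over its last variable gives
$N-j+1$ times the determinant of size $j-1$. The $k$-point function of the
$\lambda_n$ is therefore $\det[K(\lambda_p,\lambda_q)]_{p,q=1}^k$.

The reflection $\lambda\to-\lambda$ changes the sign of $L$, so
Eq.~(\ref{eq:heat}) also yields
\begin{equation}
  \phi_n(\mu)=\int_0^\infty dr\,\gamma(-\mu,r)\ell_n(-r)
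  =Ne^{N\mu}\int_0^\infty dr\,e^{-Nr}J_0(2N\sqrt{\mu r})\,\ell_n(-r)\:.
\end{equation}
We insert this in $K$, drop the factor $e^{N(\mu-\lambda)}$, which cancels
in determinants, and pass to singular values. The result is
$R_k=\det[C_N(x_p,x_q)]_{p,q=1}^k$ with
\begin{equation}
  \label{eq:kernel}
  \begin{split}
  C_N(x_1,x_2)&=2N^2x_1\int_0^\infty dr\,e^{-Nr}J_0(2Nx_2\sqrt r)\,
  (\Pi h)(-r)\:,\\
  h(s)&=e^{-Ns}I_0(2Nx_1\sqrt s)\:.
  \end{split}
\end{equation}
Here $\Pi h=\sum_nh(a_n)\ell_n$ is the interpolation polynomial of the
entire function $h$. With $Q(s)=\prod_n(s-a_n)$ and a contour enclosing all
$a_n$, the residue theorem gives Hermite's formula
\begin{equation}
  \label{eq:hermite}
  (\Pi h)(\omega)=\oint\frac{ds}{2\pi i}\,\frac{h(s)}{Q(s)}\,
  \frac{Q(s)-Q(\omega)}{s-\omega}\:.
\end{equation}
This defines $\Pi h$ also when some $a_n$ coincide, with coefficients that
are continuous in the $a_n$. Since the law of the singular values is weakly
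continuous in $Y$, the determinantal formula with kernel (\ref{eq:kernel})
holds for every $Y$.

\section{Microscopic limit}
\label{sec:micro}

In Sec.~\ref{sec:random} we rewrite the kernel as an average over a random
condensate. The limit is taken for $Y=y\one_N$ in Sec.~\ref{sec:special}.
The general case needs one more estimate, which is given in
Sec.~\ref{sec:general}.

\subsection{The random condensate}
\label{sec:random}

Let $E_1,\ldots,E_N$ be independent exponential variables of mean one, and
put
\begin{equation}
  \bar E=\frac1N\sum_nE_n\:,\qquad
  \hat G(r)=\frac1N\sum_n\frac{E_n}{a_n+r}\:.
\end{equation}
Let $\hat b=\hat\Xi^2$ be the positive solution of $\hat G(\hat b)=1$, with
$\hat b=0$ if there is none. For $r>0$, the conditions $\hat G(r)>1$ and
$r<\hat b$ are equivalent. Moreover, $\hat b\le\bar E$.

The key observation is that the interpolation polynomial of an exponential,
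evaluated at $-r$, is a probability up to a simple factor. Fix $r>0$, assume
for the moment that the $a_n$ are distinct, and write $c_n=a_n+r$. Then
$\ell_n(-r)=\prod_{m\ne n}c_m/(c_m-c_n)$, and partial fractions give, for
$\theta\ge0$,
\begin{equation}
  \E\,e^{-\theta N\hat G(r)}=\prod_n\frac{c_n}{c_n+\theta}
  =\sum_n\ell_n(-r)\frac{c_n}{c_n+\theta}\:.
\end{equation}
Inverting the Laplace transform, we obtain the classical formula for a sum
of exponential variables~\cite{Feller},
\begin{equation}
  \label{eq:tail}
  \sum_n\ell_n(-r)\,e^{-t(a_n+r)}=\Prob\big(N\hat G(r)>t\big)\:,
  \qquad t>0\:.
\end{equation}
Set $t=N-\tau$ and substitute $E_n\to(1-\tau/N)E_n$ in the integral which
defines this probability. The event becomes $\hat G(r)>1$, and the measure
acquires the weight
\begin{equation}
  Z(\tau)=(1-\tau/N)^N\,e^{\tau\bar E}\:.
\end{equation}
With $h_\tau(s)=e^{-(N-\tau)s}$, Eq.~(\ref{eq:tail}) thus reads
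\begin{equation}
  \label{eq:key}
  e^{-Nr}(\Pi h_\tau)(-r)
  =e^{-\tau r}\,\E\big[Z(\tau)\,\one(r<\hat b)\big]\:.
\end{equation}
Both sides are analytic for $|\tau|<N$, so the identity holds for complex
$\tau$ in this disc. Both sides are also continuous in the $a_n$, because
$\hat G(r)$ has no atoms. Hence it holds for every $Y$.

The function $h$ in Eq.~(\ref{eq:kernel}) is a superposition of the
$h_\tau$. Indeed, comparison of power series shows that
\begin{equation}
  \label{eq:gen}
  I_0(u\sqrt s)=\oint_{|\tau|=1}\frac{d\tau}{2\pi i\tau}\,
  e^{u^2/(4\tau)+\tau s}\:.
\end{equation}
Putting $x_1=u/2N$ and $x_2=v/2N$ and using Eq.~(\ref{eq:key}), we arrive
at the exact representation
\begin{equation}
  \label{eq:exact}
  \frac1{2N}C_N\Big(\frac u{2N},\frac v{2N}\Big)
  =\frac u2\oint_{|\tau|=1}\frac{d\tau}{2\pi i\tau}\,e^{u^2/(4\tau)}\;
  \E\Big[Z(\tau)\int_0^{\hat b}dr\,e^{-\tau r}J_0(v\sqrt r)\Big]\:.
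\end{equation}
The interchange of integrations is justified for $N\ge3$, since
$|J_0|\le1$, $|Z|\le e^{1+\bar E}$, $\hat b\le\bar E$, and
\begin{equation}
  \label{eq:mgf}
  \E\,e^{\theta\bar E}=(1-\theta/N)^{-N}<\infty
  \qquad\text{for }\theta<N\:.
\end{equation}

If $Z$ is replaced by $1$ and $\hat b$ by $b$, then Eq.~(\ref{eq:gen}) at
$s=-r$ turns the right-hand side of Eq.~(\ref{eq:exact}) into
\begin{equation}
  \label{eq:target}
  \frac u2\int_0^bdr\,J_0(u\sqrt r)J_0(v\sqrt r)
  =u\int_0^\Xi dz\,zJ_0(uz)J_0(vz)\:,
\end{equation}
which is the kernel in Eq.~(\ref{eq:main}). By the bounds just listed and
$b\le1$, the error made in this replacement is, for $0<u,v\le\Lambda$, at
most
\begin{equation}
  \label{eq:error}
  \Lambda e^{2+\Lambda^2/4}\;
  \E\Big[e^{2\bar E}\,|\hat b-b|+\max_{|\tau|=1}|Z(\tau)-1|\Big]\:.
\end{equation}
It remains to show that this expectation tends to zero.

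\subsection{Special case}
\label{sec:special}

For any $Y$, the quantity in square brackets in Eq.~(\ref{eq:error}) is at
most $5e^{3\bar E}$. Its second moment is therefore bounded as
$N\to\infty$, by Eq.~(\ref{eq:mgf}), and it suffices to show that it tends
to zero in probability. By the law of large numbers, $\bar E\to1$ in
probability, and hence $Z(\tau)\to e^{-\tau}e^{\tau}=1$ in probability,
uniformly on the unit circle. All that is left to check is
\begin{equation}
  \label{eq:lln}
  \hat b-b\longrightarrow0\quad\text{in probability}\:.
\end{equation}
For $Y=y\one_N$ this is immediate, since $b=\max(1-y^2,0)$ and
$\hat b=\max(\bar E-y^2,0)$.

\subsection{General case}
\label{sec:general}

For general $Y$, the variable $\hat G(r)$ has mean $G(r)$ and variance at
most $1/(Nr^2)$. The Cauchy--Schwarz inequality gives $-G'\ge G^2$, i.e.,
$(1/G)'\ge1$. We also know that $1/G>1$ to the right of $b$, and that
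$G(b)=1$ if $b>0$. For $0<\varepsilon<1$ it follows that
\begin{equation}
  G(b+\varepsilon)\le\frac1{1+\varepsilon}\le1-\frac\varepsilon2\:,
  \qquad
  G(b-\varepsilon)\ge\frac1{1-\varepsilon}\ge1+\varepsilon
  \quad\text{if }b\ge2\varepsilon\:.
\end{equation}
If $|\hat b-b|>2\varepsilon$, then either $\hat G(b+\varepsilon)>1$, or
$b\ge2\varepsilon$ and $\hat G(b-\varepsilon)<1$. In both cases the
argument of $\hat G$ is at least $\varepsilon$, so Chebyshev's inequality
yields
\begin{equation}
  \Prob\big(|\hat b-b|>2\varepsilon\big)\le\frac5{N\varepsilon^4}\:.
\end{equation}
This proves Eq.~(\ref{eq:lln}) along every sequence of matrices $Y$. The
error (\ref{eq:error}) therefore tends to zero uniformly in $Y$. Since the
kernel (\ref{eq:target}) is bounded by $\Lambda$, taking determinants gives
Eq.~(\ref{eq:main}).

If $\Xi\ge\delta$, we apply Eq.~(\ref{eq:main}) at the points
$u_p/\Xi\le\Lambda/\delta$ and use Lommel's integral,
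\begin{equation}
  \int_0^1dz\,zJ_0(uz)J_0(vz)
  =\frac{uJ_1(u)J_0(v)-vJ_0(u)J_1(v)}{u^2-v^2}\:.
\end{equation}
This gives Eq.~(\ref{eq:bessel}) and completes the proof of (i).

\section{Spectral density and correlations in the bulk of the spectrum}
\label{sec:bulk}

We turn to (ii). Saddle-point proofs of the sine kernel in the presence of
a source go back to Refs.~\cite{BH,Joh} and, for singular values, to
Refs.~\cite{BP,Peche}. We use the familiar version in which two contours
cross and the sine kernel arises from a residue; see, e.g.,
Ref.~\cite{CNV}. What simplifies the argument here is the choice of the
contour.

Let $x_1$ and $x_2$ lie within $\Lambda D$ of $x$, and let $N$ be large
enough for both to exceed $\delta/2$. All constants below depend only on
$\delta$ and $\Lambda$. We show in the appendix that
$\alpha\ge\delta/2$ and $\eta\le1$. We need the following standard
properties of Bessel functions~\cite{DLMF}. For $s>0$, one has
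$K_0(-is)-K_0(is)=i\pi J_0(s)$. The functions
\begin{equation}
  \label{eq:IK}
  \sqrt{2\pi z}\,e^{-z}I_0(z)\qquad\text{and}\qquad
  \sqrt{2z/\pi}\,e^{z}K_0(z)
\end{equation}
are bounded for $\re z\ge0$, and they equal $1+O(1/|z|)$ as $z\to\infty$ in
any sector $|\arg z|\le\vartheta<\pi/2$.

With the first property and $r=-w^2$, Eq.~(\ref{eq:kernel}) becomes an
integral over the imaginary axis. Since $\Pi h$ is a polynomial, we may
shift the path to the right,
\begin{equation}
  \label{eq:line}
  C_N(x_1,x_2)=\frac{4N^2x_1}{i\pi}\int_{\alpha-i\infty}^{\alpha+i\infty}
  dw\,w\,e^{Nw^2}K_0(2Nx_2w)\,(\Pi h)(w^2)\:.
\end{equation}
Let $\Gamma$ consist of the two arcs of the hyperbola
\begin{equation}
  \label{eq:hyp}
  z=\alpha+\xi\pm iH(\xi)\:,\qquad H(\xi)=\sqrt{\eta^2+\xi^2/3}\:,\qquad
  \xi\ge-\alpha\:.
\end{equation}
Under $s=z^2$ they join to form one curve, which we orient counterclockwise
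around $[0,\infty)$. It goes to infinity in the directions $\pm\pi/3$, and
$h$ decays exponentially in the region which it encloses. We may thus use
it in Eq.~(\ref{eq:hermite}). For $\re w=\alpha$, the point $w^2$ is
enclosed precisely when $|\im w|<\eta$. For $w\ne\zeta,\bar\zeta$ on this
line, Cauchy's formula gives
\begin{equation}
  (\Pi h)(w^2)=h(w^2)\,\one(|\im w|<\eta)
  +\frac1{i\pi}\int_\Gamma dz\,\frac{z\,h(z^2)}{w^2-z^2}\,
  \frac{Q(w^2)}{Q(z^2)}\:.
\end{equation}
Let $C_N^{(1)}$ and $C_N^{(2)}$ be the contributions of these two terms to
Eq.~(\ref{eq:line}). In the first one the Gaussians cancel, and the
asymptotics of the functions (\ref{eq:IK}) yield
\begin{align}
  C_N^{(1)}&=\frac{4N^2x_1}{i\pi}\int_{\bar\zeta}^{\zeta}dw\,
  w\,I_0(2Nx_1w)K_0(2Nx_2w)
  =\frac N{i\pi}\int_{\bar\zeta}^{\zeta}dw\,e^{2N(x_1-x_2)w}
  \big(1+O(1/N)\big)\nonumber\\
  &=e^{2N\alpha(x_1-x_2)}
  \Big[\frac{\sin(2N\eta(x_1-x_2))}{\pi(x_1-x_2)}+O(1)\Big]\:.
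\end{align}
In the appendix we prove
\begin{equation}
  \label{eq:rem}
  C_N^{(2)}=e^{2N\alpha(x_1-x_2)}\,O(N^{1/2})\:.
\end{equation}
The common exponential factor cancels in determinants. Multiplication by
$D=\pi/(2N\eta)$ then gives Eq.~(\ref{eq:sine}).

\section{Discussion}
\label{sec:disc}

We have proved the microscopic and bulk limits of Ref.~\cite{GW} for the
quenched chGUE of square matrices, under the conditions stated in
Sec.~\ref{sec:model}. The entries of $Y$ need not be bounded, distinct, or
non-zero, and they need not have a limiting distribution.

Eq.~(\ref{eq:exact}) explains why the microscopic correlations depend on
$Y$ through a single number. Already at finite $N$, the matrix $Y$ enters
only through $\hat\Xi$, and this variable concentrates at $\Xi$. The
argument makes no distinction between the two phases. If $\Xi\to0$,
Eq.~(\ref{eq:main}) shows that the correlation functions vanish on the
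scale $1/N$.

We have not treated dynamical flavors or non-zero topological charge, for
which we refer to Refs.~\cite{SWG,AW}, nor the different scaling at the
critical point, for which see Ref.~\cite{FL}. Our proof uses the
determinantal structure and does not cover the orthogonal and symplectic
ensembles.

\appendix
\section{Estimates for the bulk of the spectrum}
\label{app}

We prove the bounds on $\alpha$ and $\eta$ used in Sec.~\ref{sec:bulk}, and
then Eq.~(\ref{eq:rem}). Let $\langle\cdot\rangle$ denote the average over
the $2N$ values $y=\pm y_n$, so that Eq.~(\ref{eq:saddle}) reads
$\zeta-x+\langle1/(\zeta-y)\rangle=0$. Its imaginary and real parts give
\begin{equation}
  \label{eq:parts}
  \big\langle|\zeta-y|^{-2}\big\rangle=1\:,\qquad
  x=2\alpha-\big\langle y\,|\zeta-y|^{-2}\big\rangle\:.
\end{equation}
The first relation implies $\eta\le1$. Dividing Eq.~(\ref{eq:saddle}) by
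$\zeta$ and taking the imaginary part, we find
$x/|\zeta|^2=2\alpha\langle|\zeta^2-y^2|^{-2}\rangle$, so that $\alpha>0$.
Thus $\zeta$ is at least as close to $|y|$ as to $-|y|$, the last average in
Eq.~(\ref{eq:parts}) is non-negative, and $\alpha\ge x/2\ge\delta/2$.

Define ${\cal L}(z)=z^2-2xz+N^{-1}\log Q(z^2)$, of which only the real part
and the derivative will be used. The rational function
${\cal L}'(z)=2(z-x)+2\langle1/(z-y)\rangle$ vanishes at $\zeta$ and
$\bar\zeta$. Its quotient by $(z-\zeta)(z-\bar\zeta)$ vanishes at infinity
and is determined by its residues,
\begin{equation}
  \label{eq:factor}
  {\cal L}'(z)=2(z-\zeta)(z-\bar\zeta)\,g(z)\:,\qquad
  g(z)=\Big\langle\frac1{|\zeta-y|^2\,(z-y)}\Big\rangle\:.
\end{equation}
In the upper half-plane we have
$-\im g=\im z\,\langle|\zeta-y|^{-2}|z-y|^{-2}\rangle>0$. In particular,
$\zeta$ is the only solution of Eq.~(\ref{eq:saddle}) there. Since
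$|z-y|\le|\zeta-y|(1+|z-\zeta|/\eta)$, and since
$\langle|\zeta-y|^{-4}\rangle\ge1$ by Eq.~(\ref{eq:parts}),
\begin{equation}
  \label{eq:img}
  -\im g(z)\ge\frac{\eta^2}{9\im z}\qquad\text{whenever}\quad
  \eta+|z-\zeta|\le3\im z\:.
\end{equation}

On the upper arc of the hyperbola (\ref{eq:hyp}) this condition holds,
because $\eta\le H$ and $|z-\zeta|\le2H$. With
$z'=dz/d\xi=1+i\xi/(3H)$, we have
$(z-\zeta)(z-\bar\zeta)=\frac23\xi^2+2i\xi H=2i\xi H\,\overline{z'}$. This
identity is the reason for choosing the hyperbola, which is the classical
steepest-descent path of the Airy integral. It gives
\begin{equation}
  \frac d{d\xi}\re{\cal L}(z)=4\xi H\,|z'|^2\,(-\im g(z))\:,
\end{equation}
which has the sign of $\xi$ and modulus at least $\frac49\eta^2|\xi|$.

On the line $w=\alpha+it$ with $t>0$, Eq.~(\ref{eq:factor}) gives
\begin{equation}
  \frac d{dt}\re{\cal L}(w)=2(\eta^2-t^2)\,(-\im g(w))\:,
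\end{equation}
which has the sign of $\eta-t$. For $t\ge\eta/2$, Eq.~(\ref{eq:img})
applies and shows that
$\re[{\cal L}(\zeta)-{\cal L}(w)]\ge\eta^2(t-\eta)^2/9$. For smaller $t$,
this difference is at least $\eta^4/36$ by monotonicity. Since
$\re{\cal L}$ is invariant under complex conjugation, we conclude that for
all $z\in\Gamma$ and all $w$ on the line
\begin{equation}
  \label{eq:gauss}
  \re[{\cal L}(w)-{\cal L}(z)]\le-\frac{\delta^2\varrho^2}{36}\:,\qquad
  \varrho^2=\xi^2+\sigma^2\:,\quad\sigma=|\im w|-\eta\:.
\end{equation}

Finally, the boundedness of the functions (\ref{eq:IK}) implies
\begin{equation}
  e^{-2N\alpha(x_1-x_2)}\,|C_N^{(2)}|\le cN\int|dw|\int_\Gamma|dz|\,
  \frac{|zw|^{1/2}}{|w+z|\,|w-z|}\,
  e^{2N(x_1-x)\xi}\,e^{N\re[{\cal L}(w)-{\cal L}(z)]}\:.
\end{equation}
Here $2N|x_1-x|\le\pi\Lambda/\delta$ and $|dz|\le2\,d\xi$. From
$|w+z|\ge\alpha\ge\delta/2$ and $|z|,|w|\le\alpha+1+2\varrho$ we get
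$|zw|^{1/2}/|w+z|\le c(1+\varrho)$. From $0\le H-\eta\le|\xi|$ we get
$|w-z|\ge\max(|\xi|,|\sigma|-|\xi|)\ge\varrho/3$. Using
Eq.~(\ref{eq:gauss}) and polar coordinates in the $(\xi,\sigma)$ plane, we
bound the right-hand side by
\begin{equation}
  cN\int_0^\infty d\varrho\,(1+\varrho)\,
  e^{\pi\Lambda\varrho/\delta-N\delta^2\varrho^2/36}=O(N^{1/2})\:.
\end{equation}
This is Eq.~(\ref{eq:rem}), and the proof of (ii) is complete.

\end{document}
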